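# A QP-FREE NEWTON-TYPE METHOD FOR VARIATIONAL INEQUALITY PROBLEMS UNDER AN ERROR BOUND ALONE

Claude

*Autonomous unpublished manuscript*

**Abstract:** We study Karush-Kuhn-Tucker systems of variational inequalities with nonlinear scalar or semidefinite constraints, assuming that the KKT mapping has a locally Lipschitz Jacobian. We give a Newton-type method that keeps the multipliers feasible, solves one linear system per iteration, and is locally Q-quadratically convergent under one regularity assumption: a Lipschitzian error bound for the natural residual. Solutions may be nonisolated and degenerate, and the problem need not be monotone. The method calls a safeguard finitely often. Without monotonicity a call may take exponential time, and it cannot be made polynomial unless P = NP. For monotone problems with a known error bound constant $\kappa$ and a known Lipschitz constant $\ell$, the total work is polynomial in the dimension, in $\log(\kappa\ell)$, in the logarithm of the initial residual and in $\log\log(1/\varepsilon)$, if spectral decompositions count as single operations. A variant with several linear systems per iteration attains a local $O(\log\log(1/\varepsilon))$ bound on every closed convex semialgebraic set, again under the error bound alone.

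**Key Words:** Variational inequality problem, Newton's method, error bound, nonisolated solution, semidefinite constraint, quadratic convergence.

## 1 Introduction

Let $\mathcal M$ be the space of symmetric $m\times m$ matrices with a fixed block diagonal pattern. The problem VIP$(X,F)$ asks for a point $x^*\in X$ with $F(x^*)^T(x-x^*)\ge0$ for all $x\in X$, where
$$X:=\{x\in\mathbb R^n \mid h(x)=0,\ g(x)\succeq 0\}.$$
We assume throughout that $F:\mathbb R^n\to\mathbb R^n$ is an $LC^1$ function and that $h:\mathbb R^n\to\mathbb R^p$ and $g:\mathbb R^n\to\mathcal M$ are $LC^2$ functions. Diagonal matrices give ordinary inequality constraints.

Write $w=(x,y,Z)\in\mathbb R^n\times\mathbb R^p\times\mathcal M\cong\mathbb R^N$ and
$$L(w):=F(x)+\nabla h(x)y-g'(x)^*Z,\qquad T(w):=(L(w),-h(x),g(x)).$$
Let $P$ be the projection onto $\Omega:=\{w\mid Z\succeq0\}$. The set $W^*$ of KKT points is the zero set of the natural residual
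$$\Phi(w):=w-P(w-T(w)),\qquad r(w):=\|\Phi(w)\|. \tag{1}$$
The *error bound holds at* $w^*\in W^*$ if, for some $\kappa\ge1$ and all $w\in\Omega$ near $w^*$,
$$\operatorname{dist}(w,W^*)\le\kappa\, r(w). \tag{2}$$

For ordinary inequalities, Kanzow and Qi [15] combined feasible multipliers, one linear system per iteration and fast local convergence. Their analysis rests on Robinson's strong regularity, which makes the KKT point isolated. The error bound is one consequence of that assumption, and for smooth equations it is the only one needed [23]. It is natural to ask whether the same holds for KKT systems, where $\Phi$ is nonsmooth at degenerate solutions.

The results known to us need more.

- The LP-Newton and constrained Levenberg-Marquardt methods solve a linear or quadratic program in every iteration. They assume error bounds for individual pieces of the system [8, 12, 13].
- Fischer's framework [11] and proximal Newton methods [16] solve a linearized variational inequality in every iteration. A suitable solution of this subproblem is guaranteed by monotonicity or second-order conditions.
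- Dan, Yamashita and Fukushima [6] obtain fast convergence at degenerate nonisolated solutions of monotone nonlinear complementarity problems. This is the closest earlier work for ordinary inequalities.
- For semidefinite constraints, Feng, Ding and Li [10] prove quadratic convergence under weakened second-order conditions and constraint qualifications.
- For general nonsmooth problems, Charisopoulos and Davis [5] need an error bound together with a semismoothness condition that is uniform along the solution set.

We show that (2) suffices. Our method has the following properties.

(a) It is well-defined for every problem, its iterates lie in $\Omega$, and it solves one linear system per iteration. Either the residual tends to zero, or the safeguard generates a sequence whose accumulation points are stationary for the constrained merit function (Theorem 4.1).

(b) If the error bound holds at $w^*$, then every run started near $w^*$ converges Q-quadratically to a KKT point and uses the safeguard finitely often (Theorem 5.5).

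(c) Suppose the problem is monotone, and known constants $\kappa$ and $\ell$ are valid on a specified ball around $w^0$. Then $r\le\varepsilon$ is reached after
$$O\big(m[\log(2m\kappa\ell(1+r_0))+\log\log(8r_0/\varepsilon)]\big)$$
iterations, where $r_0=r(w^0)$. Each iteration has polynomial cost if spectral decompositions count as single operations (Theorem 5.6).

(d) If $\Omega$ is replaced by any closed convex semialgebraic set, a variant needs $O(\log\log(1/\varepsilon))$ linear systems locally under (2). It uses a Lipschitz constant, the projection $P$ and generalized Jacobians of $P$ (Theorem 6.2).

The bound in (c) covers linear semidefinite programs that satisfy (2). It contains no strict complementarity margin, eigenvalue gap or smallest singular value. The price of the generality in (b) and (d) is the safeguard, which includes an exhaustive search in the nonmonotone case. Proposition 4.3 shows that a polynomial safeguard would imply P = NP.

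The usual analysis compares an iterate with the nearest solution, whose rank structure can change in every iteration. We compare it with the limit of the run. This point is fixed, and its eigenvalues single out at most $m$ scales near which a Newton step can fail.

Identifying the index sets of the limit goes back to [22]; see also [9]. The fast and safe steps follow [15], and small eigenvalues are also set to zero in [10]. Counting exceptional scales is in the spirit of Vavasis and Ye [21].

Section 2 collects background material and Section 3 states the algorithm. Sections 4 and 5 treat global and local convergence. Section 6 deals with semialgebraic sets, and Section 7 contains final remarks.

Notation: $LC^k$ means that the $k$th derivative is locally Lipschitz continuous. We use the Frobenius norm on $\mathcal M$ and the operator norm for linear maps. The positive semidefinite part of $V$ is $V_+$, and eigenvalues are listed in decreasing order. $B(w,t)$ is a closed ball, and $\log$ is the binary logarithm.

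## 2 Mathematical Background

We call $\ell\ge1$ a *Lipschitz constant* on a ball if both $T$ and $T'$ are $\ell$-Lipschitz there. Then $\Phi$ is $3\ell$-Lipschitz on that ball. By (1), we always have $\operatorname{dist}(w,\Omega)\le r(w)$. With
$$U(w):=Z-g(x),\qquad G(w):=(L(w),-h(x),Z),$$
we have $\Phi(w)=G(w)-(0,0,U(w)_+)$.

The problem is called *monotone* if $T$ is monotone on $\Omega$. This is the case if $F$ is monotone, $h$ is affine and $\langle Z,g(\cdot)\rangle$ is concave for all $Z\succeq0$.

The error bound does not imply error bounds for the pieces of the system.

**Example 2.1** Let $g(x)=x_2^2-x_1$ and $F(x)=(-x_1,\ x_1-x_2^2+2x_1x_2)$. The equation $L=0$ describes the curve $z=x_1=x_2^2$, which consists of KKT points. Since $L'(0)$ has full row rank, (2) holds at the origin. The piece $L=0,\ z=0$ has the origin as its only solution, and its residual at $(x_1,x_2,z)=(0,t,0)$ is $t^2$. Hence this piece has no error bound.

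Let $A=Q\operatorname{diag}(\lambda)Q^T$ be a spectral decomposition, and let $I_+,I_0,I_-$ be the index sets of its positive, zero and negative eigenvalues. We associate with $A$ the linear maps
$$\mathcal DV:=Q\big(\omega\circ Q^TVQ\big)Q^T,\qquad \omega_{ij}:=\frac{\lambda_i^++\lambda_j^+}{|\lambda_i|+|\lambda_j|},\qquad \mathcal EV:=\Pi V\Pi .$$
Here $\circ$ is the entrywise product, $0/0:=0$, and $\Pi$ is the projector onto $\ker A$. Both maps have norm at most one and preserve the block pattern. Moreover, $\mathcal DA=A_+$ and $\mathcal EA=0$.

The following expansion is known [18]. We prove it because we need constants that depend only on the spectral gap.

**Lemma 2.2** *Let all nonzero eigenvalues of $A$ have modulus at least $\eta$, and let $\|V-A\|\le\delta\le\eta/4$. Then*

*(a) $\|V_+-\mathcal DV-(\mathcal EV)_+\|\le6\delta^2/\eta$;*

*(b) $\|\mathcal EV\|\le\big(\sum_{i\in I_0}\lambda_i(V)^2\big)^{1/2}+3\delta^2/\eta$.*

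**Proof.** Assume that $A$ is diagonal. Split $E:=V-A$ into its block diagonal part $E^d$ with respect to $(I_+,I_0,I_-)$ and the remainder $E^o$. Define a skew-symmetric matrix by $S_{ij}:=E^o_{ij}/(\lambda_i-\lambda_j)$ off the diagonal blocks and $S_{ij}:=0$ inside them. With $[S,Y]:=SY-YS$, we have
$$\|S\|\le\delta/\eta,\qquad [S,A]=-E^o,\qquad [S,A_+]=-\mathcal DE^o .$$
Taylor's formula gives, for every $Y$,
$$\|e^{\pm S}Ye^{\mp S}-Y\|\le2\|S\|\,\|Y\|,\qquad \|e^{\pm S}Ye^{\mp S}-Y\mp[S,Y]\|\le\|S\|\,\|[S,Y]\|. \tag{3}$$
Applying the first estimate to $E$ and the second to $A$, we obtain
$$\|e^SVe^{-S}-\tilde A\|\le3\delta^2/\eta,\qquad \tilde A:=A+E^d. \tag{4}$$
Since $\delta\le\eta/4$, the eigenvalues of the middle block of $\tilde A$ occupy the positions $I_0$. Hence (b) follows from (4) and the Hoffman-Wielandt inequality.

Furthermore, $\tilde A_+=A_++\mathcal DE^d+(\mathcal EV)_+$, and the sum of the last two terms has norm at most $\delta$. By (3), $e^{-S}\tilde A_+e^S$ lies within $3\delta^2/\eta$ of
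$$\tilde A_++\mathcal DE^o=\mathcal DV+(\mathcal EV)_+ .$$
By (4) and the nonexpansiveness of $V\mapsto V_+$, it also lies within $3\delta^2/\eta$ of $V_+$. This proves (a). $\square$

## 3 Statement of Algorithm

A *safe step* from $w\in\Omega$ is a point $w'\in\Omega$ with $r(w')\le r(w)/8$. Two ways of computing one are given below.

**Algorithm 3.1**

*(S.0) (Initialization)* Choose $w^0\in\Omega$. Set $\Lambda_0:=1$, $R_0:=8r(w^0)$ and $k:=0$.

*(S.1) (Termination)* Let $r_k:=r(w^k)$. If $r_k=0$, stop. Otherwise set $\gamma_k:=r_k/R_k$.

*(S.2) (Active Set Strategy)* Let $\ell_k:=4+\|T'(w^k)\|$ and $s_k:=\ell_k\Lambda_kr_k$. Obtain $A_k$ from $U(w^k)$ by setting all eigenvalues of modulus at most $2s_k$ to zero. With the maps $\mathcal D_k,\mathcal E_k$ associated with $A_k$, define
$$\Phi_k(w):=\big(G(w)-(0,0,\mathcal D_kU(w)),\ \mathcal E_kU(w)\big).$$

*(S.3) (Linear System)* Let $H_k:=\Phi_k'(w^k)$ and $\mu_k:=\gamma_k/(3\ell_k\Lambda_k)$. Compute $d^k$ from
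$$(H_k^TH_k+\mu_k^2I)\,d=-H_k^T\Phi_k(w^k).$$

*(S.4) (New Iterate)* If
$$\|d^k\|\le\Lambda_kr_k\quad\text{and}\quad r(P(w^k+d^k))\le\gamma_kr_k, \tag{5}$$
then (**fast iteration**) set
$$w^{k+1}:=P(w^k+d^k),\qquad R_{k+1}:=R_k,\qquad \Lambda_{k+1}:=\Lambda_k .$$
Otherwise (**safe iteration**) let $w^{k+1}$ be a safe step from $w^k$, and set
$$R_{k+1}:=\sqrt{R_kr_k},\qquad \Lambda_{k+1}:=\max\{\Lambda_k,\ 8\|w^{k+1}-w^k\|/r_k\}.$$

*(S.5) (Update)* Increase $k$ by one and return to (S.1).

For ordinary inequalities, $\Phi_k=0$ consists of $L=0$, $h=0$, and one or both of the equations $g_i=0$, $z_i=0$ for each $i$. Both are imposed when $z_i-g_i$ is small. The number $R_k$ estimates the radius of quadratic convergence, since the second test in (5) reads $r_{k+1}\le r_k^2/R_k$. The number $\Lambda_k$ estimates the ratio of distance to residual.

Our first safeguard needs no constants. It uses the Fischer-Burmeister merit function
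$$\Psi(w):=\tfrac12\big(\|L(w)\|^2+\|h(x)\|^2+\|(g(x)^2+Z^2)^{1/2}-g(x)-Z\|^2\big),$$
which is continuously differentiable [19]. Fix a sequence $\{u^j\}$ that is dense in $\mathbb R^N$ and satisfies $\|u^j\|\le j$.

**Procedure 3.2** *(General problems)* Given $w\in\Omega$ with $r:=r(w)>0$, set $v^0:=w$. For $j=1,2,\dots$ do the following.

1. Take the direction $P(v^{j-1}-\nabla\Psi(v^{j-1}))-v^{j-1}$ and, if necessary, shorten it to length $r$. Obtain $v^j$ by an Armijo search for $\Psi$ along this direction, starting with the unit stepsize.
2. If one of the points $v^j$ and $P(w+ru^j)$ has residual at most $r/8$, return it.

The second safeguard combines the ellipsoid method [14] with the separating hyperplane of extragradient methods; see, e.g., [17].

**Procedure 3.3** *(Monotone problems, $\kappa$ and $\ell$ known)* Given $w\in\Omega$ with $r:=r(w)>0$, run the central-cut ellipsoid method from $B(w,2\kappa r)$. A center $c$ outside this ball is cut off with the normal $c-w$. For any other center $c$, compute
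$$\hat c:=P\Big(c-\frac{T(c)}{2\ell}\Big),\qquad \nu:=c-\hat c-\frac{T(c)-T(\hat c)}{2\ell}.$$
If $r(\hat c)\le r/8$, return $\hat c$. Otherwise keep the half-space $\{v\mid\langle\nu,v-c\rangle\le0\}$.

The linear system in (S.3) is positive definite. Induction gives, for every completed iteration,
$$w^{k+1}\in\Omega,\qquad r_{k+1}\le r_k/8,\qquad R_{k+1}\ge8r_{k+1}. \tag{6}$$
In a safe iteration we also have $R_{k+1}\le R_k/\sqrt8$. In a fast iteration, $\|w^{k+1}-w^k\|\le\|d^k\|\le\Lambda_kr_k$.

## 4 Global Convergence

**Theorem 4.1** *For Algorithm 3.1 with Procedure 3.2, one of the following holds.*

*(a) The algorithm stops at a KKT point.*

*(b) It generates an infinite sequence with $r_k\to0$, and every accumulation point is a KKT point.*

*(c) Some call of Procedure 3.2 does not end, and every accumulation point of its sequence $\{v^j\}$ is a stationary point of $\min\{\Psi(w)\mid w\in\Omega\}$.*

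**Proof.** If all calls end, then (a) or (b) follows from (6). In a call that does not end, $r>0$ is fixed, so the shortening factor is bounded away from zero on bounded subsequences. The directions are therefore gradient related, and (c) is the standard convergence theorem for feasible direction methods with the Armijo rule [1, Section 2.2]. $\square$

The next lemma is the only place where the error bound is used.

**Lemma 4.2** *Let $w\in\Omega$ satisfy (2), let $r:=r(w)>0$, and let $\ell$ be a Lipschitz constant on $B(w,6\kappa r)$.*

*(a) There is a number $J$, depending only on $\kappa$, $\ell$ and $\{u^j\}$, such that Procedure 3.2 ends after at most $J$ rounds. Its output satisfies $\|w'-w\|\le Jr$.*

*(b) If the problem is monotone, then Procedure 3.3 ends after $O(N^2\log(2\kappa\ell))$ cuts. Its output satisfies $\|w'-w\|\le6\kappa r$.*

**Proof.** Let $\hat w\in W^*$ satisfy $\|\hat w-w\|\le\kappa r$.

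(a) Choose $J$ such that every point of $B(0,\kappa)$ lies within $1/(24\ell)$ of one of $u^1,\dots,u^J$. For some $j\le J$, the point $P(w+ru^j)$ is then within $r/(24\ell)$ of $\hat w$, so its residual is at most $r/8$. Both candidates in round $j$ lie in $B(w,jr)$.

(b) Let $c\in B(w,2\kappa r)$. Since $\hat w=P(\hat w-T(\hat w)/(2\ell))$, we have $\|\hat c-\hat w\|\le\frac32\|c-\hat w\|$. Hence $\|\hat c-w\|\le6\kappa r$.

By the definition of $\hat c$, we have $2\ell\nu\in T(\hat c)+N_\Omega(\hat c)$, where $N_\Omega$ is the normal cone. This gives $r(\hat c)\le2\ell\|\nu\|$ and, by monotonicity, $\langle\nu,\hat c-\hat w\rangle\ge0$. From $\|\nu-(c-\hat c)\|\le\|c-\hat c\|$ we get $\langle\nu,c-\hat c\rangle\ge\frac12\|\nu\|^2$. Therefore
$$\langle\nu,c-\hat w\rangle\ge\tfrac12\|\nu\|^2 .$$
If $\hat c$ is not returned, then $\|\nu\|>r/(16\ell)$. Thus every cut retains the ball $B(\hat w,r/(32\ell))$. Each cut multiplies the volume of the ellipsoid by at most $e^{-1/(2N+2)}$, and the bound follows. $\square$

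Without monotonicity, the error bound does not make safe steps cheap.

**Proposition 4.3** *Unless P = NP, there is no polynomial-time algorithm that computes safe steps for all rational affine problems with ordinary inequalities for which (2) holds on $\Omega$ with $\kappa=O(N^{3/2})$.*

**Proof.** It is NP-complete to decide, for $A\in\{0,1\}^{q\times q}$, whether $Ax=\mathbf 1$ has a solution in $\{0,1\}^q$. In the variables $(x,x')\in\mathbb R^{2q}$, take $F=(-x,\ Ax-\mathbf 1)$ and the constraints $\mathbf 1-x\ge0$. Then
$$\Phi=(z-x,\ Ax-\mathbf 1,\ \min\{z,\mathbf 1-x\}).$$
Put $\hat x_i:=0$ if the $i$th minimum is attained by $z_i$, and $\hat x_i:=1$ otherwise. With $r:=r(w)$,
$$\|x-\hat x\|\le2r,\qquad\|z-\hat x\|\le3r,\qquad\|A\hat x-\mathbf 1\|\le(1+2q)r.$$
If $r<1/(1+2q)$, then $A\hat x=\mathbf 1$ and $\operatorname{dist}(w,W^*)\le5r$. For a solvable instance, $\operatorname{dist}(w,W^*)\le5r+2\sqrt q$ holds everywhere. Hence (2) holds with $\kappa=O(q^{3/2})$.

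Start at the origin and take $O(\log q)$ safe steps. After each step, reset $x'$ to zero and round to $O(\log q)$ bits. On a solvable instance this reaches $r<1/(1+2q)$ and thus finds a solution. Running the algorithm with a polynomial clock would therefore decide solvability. $\square$

## 5 Local Convergence

We first analyse a run under the following hypothesis.

**(H)** Every call of the safeguard ends. There is $\Theta\ge1$ with $\|w^{k+1}-w^k\|\le\Theta r_k$ in every safe iteration, and $\ell$ is a Lipschitz constant on $B(w^0,10\Theta r_0)$.

Under (H) we have $\Lambda_k\le8\Theta$. By (6), the iterates converge to a KKT point $\bar w$ (the last iterate if the run is finite), and
$$\|w^k-\bar w\|\le10\Theta r_k,\qquad B(w^k,8\Theta r_k)\subseteq B(w^0,10\Theta r_0). \tag{7}$$

A fast step has length at most $\Lambda_kr_k$, so we need a sharper estimate than (7). Call $k$ *regular* if $\Lambda_{k+i}<2^i\Lambda_k$ for all $i\ge1$ for which $\Lambda_{k+i}$ is defined.

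**Lemma 5.1** *Assume (H). At most $\log(8\Theta)$ indices are not regular. If iteration $k$ is regular and safe, then*
$$\|\bar w-w^k\|\le\tfrac34\Lambda_kr_k. \tag{8}$$

**Proof.** Take the first nonregular index $k$ and some $i\ge1$ with $\Lambda_{k+i}\ge2^i\Lambda_k$. Discard $k,\dots,k+i-1$ and repeat from $k+i$. The nondecreasing sequence $\log\Lambda_k$ stays in $[0,\log(8\Theta)]$, so at most $\log(8\Theta)$ indices are discarded.

Let $\sigma_j:=\|w^{j+1}-w^j\|/r_j$. We always have $\sigma_j\le\max\{\Lambda_j,\Lambda_{j+1}/8\}$. If $k$ is regular and safe, then $\sigma_k\le\Lambda_{k+1}/8<\Lambda_k/4$ and $\sigma_{k+i}\le2^i\Lambda_k$ for $i\ge1$. By (6),
$$\|\bar w-w^k\|\le\Lambda_kr_k\Big(\frac14+\sum_{i\ge1}4^{-i}\Big)\le\frac34\Lambda_kr_k.\qquad\square$$

The next lemma locates the scales at which the Newton step can fail. Let $\bar\lambda_1,\dots,\bar\lambda_m$ be the eigenvalues of $U(\bar w)$, and let
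$$C:=10^6\,m\,\ell^3(8\Theta)^2 .$$

**Lemma 5.2** *Assume (H). Suppose that (8) holds, that $R_k\le1/C$, and that no $|\bar\lambda_i|$ lies in the interval $(\gamma_kr_k/C,\ CR_k)$. Then iteration $k$ is fast.*

**Proof.** We drop the index $k$, except in $\ell_k$, $A_k$ and $\Phi_k$. Note that $\ell_k\le5\ell$ and $\ell\Lambda r\le1$. Consequently, on $\mathcal B:=B(w,\Lambda r)$, both $U$ and $\Phi$ are Lipschitz with constant $\ell_k-1$. In particular,
$$\|U(v)-U(w)\|\le s\qquad(v\in\mathcal B).$$

*The active set.* Since $\bar w\in\mathcal B$, the eigenvalues $\lambda_i$ of $U(w)$ satisfy $|\lambda_i-\bar\lambda_i|\le s$.

- If $|\lambda_i|\le2s$, then $|\bar\lambda_i|\le3s<CR$, so $|\bar\lambda_i|\le\gamma r/C$.
- If $|\lambda_i|>2s$, then $|\bar\lambda_i|>s\ge\gamma r/C$. Hence $|\bar\lambda_i|\ge CR$ and $|\lambda_i|\ge\eta:=CR/2$.

For $v\in\mathcal B$ we have $\|U(v)-A_k\|\le\delta:=3\sqrt m\,s\le\eta/4$, so Lemma 2.2 applies. Put $\xi:=\gamma r/(60\ell)$. The choice of $C$ and $R\le1/C$ give
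$$\frac{2\sqrt m\,\gamma r}{C}+\frac{12\delta^2}{\eta}+\frac32\ell\Lambda^2r^2\le(2+5400+2)\,10^{-6}\,\frac{\gamma r}{\ell}\le\xi\le\frac{\mu\Lambda r}{4}. \tag{9}$$

*The smooth model.* By Lemma 2.2 (a), the first component of $\Phi_k(v)$ differs from $\Phi(v)$ by at most $\|\mathcal EU(v)\|+6\delta^2/\eta$. Therefore
$$r(v)\le2\|\Phi_k(v)\|+6\delta^2/\eta\qquad(v\in\mathcal B). \tag{10}$$
Since $\Phi(\bar w)=0$, the same estimate and Lemma 2.2 (b) give
$$\|\Phi_k(\bar w)\|\le2\|\mathcal EU(\bar w)\|+6\delta^2/\eta\le2\sqrt m\,\gamma r/C+12\delta^2/\eta .$$
The derivative of $\Phi_k$ is $3\ell$-Lipschitz, so its linearization at $w$ has error at most $\frac32\ell\Lambda^2r^2$ on $\mathcal B$. With $\bar d:=\bar w-w$, it follows from (9) that $\|\Phi_k(w)+H\bar d\|\le\xi$.

*The step.* The vector $d$ minimizes $\|\Phi_k(w)+Hd\|^2+\mu^2\|d\|^2$. Comparison with $\bar d$, using (8) and (9), yields
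$$\big(\|\Phi_k(w)+Hd\|^2+\mu^2\|d\|^2\big)^{1/2}\le\xi+\tfrac34\mu\Lambda r\le\mu\Lambda r.$$
Hence $\|d\|\le\Lambda r$. By (9) and (10),
$$r(w+d)\le2\mu\Lambda r+2\xi\le3\mu\Lambda r .$$
Finally, $P(w+d)$ lies in $\mathcal B$ and within $r(w+d)$ of $w+d$. Thus
$$r(P(w+d))\le\ell_k\,r(w+d)\le\gamma r,$$
and (5) holds. $\square$

The update of $R_k$ is designed to pass each exceptional scale quickly. The following count depends only on the update rules.

**Lemma 5.3** *Assume (H). Let $\mathcal C$ be a set of at most $M$ positive numbers, where $M\ge1$, and let $\beta,c\ge1$. Suppose that for every regular safe iteration $k$ there is $\rho\in\mathcal C$ with*
$$|\log(r_k/\rho)|\le\beta\log(1/\gamma_k)+c. \tag{11}$$
*Let $0<\varepsilon\le r_0$ and $K:=\log(8r_0/\varepsilon)$. Then the number of indices with $r_k>\varepsilon$ is*
$$O\big(\log(8\Theta)+M[c+\beta\log(\beta K)]\big).$$

**Proof.** Consider only indices with $r_k>\varepsilon$. Then $a_k:=\log(1/\gamma_k)\in[3,K]$.

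Fix $\rho\in\mathcal C$. The sequence $b_k:=\log(R_k/\rho)$ is nonincreasing. In a safe iteration that satisfies (11) with this $\rho$,
$$|b_k|\le2\beta a_k+c,\qquad b_{k+1}=b_k-a_k/2 .$$
Since $a_k\ge3$, only $O(c)$ such iterations have $|b_k|\le2c$. The others satisfy $2<|b_k|\le4\beta a_k\le4\beta K$, and hence
$$b_{k+1}\le b_k-|b_k|/(8\beta).$$
So positive values of $b_k$ shrink geometrically, and negative values grow geometrically in modulus. There are $O(\beta\log(\beta K))$ such iterations. Summing over $\rho$ and adding the nonregular indices bounds the number of safe iterations.

A fast iteration gives $a_{k+1}\ge2a_k$, and a safe one gives $a_{k+1}\ge a_k/2$. Therefore the number of fast iterations exceeds the number of safe ones by at most $\log K+1$. $\square$

We can now prove the main estimate. It makes no regularity assumption on the problem.

**Theorem 5.4** *Assume (H). Then the following statements hold.*

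*(a) Only finitely many iterations are safe.*

*(b) The sequence $\{w^k\}$ terminates at $\bar w$ or converges to $\bar w$ Q-quadratically.*

*(c) For $0<\varepsilon\le r_0$, the number of iterations before $r_k\le\varepsilon$ is*
$$O\big(m[\log(2m\ell\Theta(1+r_0))+\log\log(8r_0/\varepsilon)]\big),$$
*with an absolute constant.*

**Proof.** Let $\mathcal C$ consist of the number $1$ and the nonzero values $|\bar\lambda_i|$. By Lemmas 5.1 and 5.2, every regular safe iteration satisfies
$$R_k>1/C\qquad\text{or}\qquad\gamma_kr_k/C<|\bar\lambda_i|<Cr_k/\gamma_k\ \text{ for some } i. \tag{12}$$
In both cases $R_k>(\min\mathcal C)/C$. Each safe iteration divides $R_k$ by at least $\sqrt8$, and only finitely many indices are nonregular. This proves (a).

Eventually $R_k$ has a constant value $R>0$, and $r_{k+1}\le r_k^2/R$. By (7) and $r_k\le3\ell\|w^k-\bar w\|$,
$$\|w^{k+1}-\bar w\|\le\frac{90\,\Theta\ell^2}{R}\,\|w^k-\bar w\|^2,$$
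which is (b).

In the first case of (12) we have $\gamma_k/C<r_k\le r_0$. So (12) implies (11) with $\beta=1$ and $c=\log(C(1+r_0))$. Lemma 5.3 with $M=m+1$ gives (c). $\square$

It remains to derive (H) from the error bound.

**Theorem 5.5** *Let Algorithm 3.1 use Procedure 3.2.*

*(a) Suppose that the error bound holds at $w^*\in W^*$. Then there is $\Theta$ such that (H) holds for every $w^0\in\Omega$ sufficiently close to $w^*$. In particular, all conclusions of Theorem 5.4 hold, and $\|\bar w-w^0\|\le10\Theta\,r(w^0)$.*

*(b) Suppose that $\{w^k\}$ is an infinite bounded sequence and that the error bound holds at each of its accumulation points. Then the whole sequence converges Q-quadratically to a KKT point, and only finitely many iterations are safe.*

**Proof.** (a) Let $\kappa$ and $\ell$ be valid on a ball $\mathcal B$ around $w^*$. Let $\Theta:=\max\{J,\kappa\}$, with $J$ from Lemma 4.2. If $w^0$ is close to $w^*$, then $B(w^0,10\Theta r_0)\subseteq\mathcal B$.

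Suppose that all safe steps before iteration $k$ have length at most $\Theta$ times the residual. Then the inclusion in (7) holds for this $k$. Hence Lemma 4.2 (a) applies at $w^k$, and (H) follows by induction.

(b) The set of accumulation points is compact. So one pair $\kappa,\ell$ satisfies the assumptions of Lemma 4.2 at $w^k$ for all large $k$. The ratios $\|w^{k+1}-w^k\|/r_k$ of the safe iterations are therefore bounded, which gives (H). $\square$

The estimate $\|\bar w-w^0\|\le10\Theta\,r(w^0)$ itself implies (2). The error bound is thus necessary and sufficient for the conclusion of part (a).

For monotone problems, all constants are explicit and the starting point need not be close to a solution.

**Theorem 5.6** *Let the problem be monotone and let $w^0\in\Omega$. Suppose that known constants $\kappa,\ell$ are such that (2) holds on $\Omega\cap B(w^0,60\kappa r_0)$ and $\ell$ is a Lipschitz constant on $B(w^0,60\kappa r_0)$. Then Algorithm 3.1 with Procedure 3.3 terminates at a KKT point or converges to one Q-quadratically. For $0<\varepsilon\le r_0$, it reaches $r_k\le\varepsilon$ after*
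$$O\big(m[\log(2m\kappa\ell(1+r_0))+\log\log(8r_0/\varepsilon)]\big)$$
*iterations. Each iteration requires one evaluation of $T'$ and its norm, one linear system, and $O(N^2\log(2\kappa\ell))$ evaluations of $T$, spectral decompositions and ellipsoid updates.*

**Proof.** The induction in the preceding proof, with Lemma 4.2 (b), gives (H) with $\Theta=6\kappa$. Now apply Theorem 5.4. $\square$

## 6 Semialgebraic Sets

In this section $\Omega\subseteq\mathbb R^N$ is any nonempty closed convex semialgebraic set, and $T$ is any $LC^1$ mapping. We keep the definitions (1) and (2). The method may evaluate the projection $P$ and an arbitrary element of Clarke's generalized Jacobian $\partial P$. It knows nothing else about $\Omega$.

The quality of the linearizations of $P$ near $u$, at scale $t>0$, is measured by
$$\Delta(u,t):=\max\big\{\|P(u')-P(u)-V(u'-u)\|/t\ \big|\ \|u'-u\|\le t,\ V\in\partial P(u')\big\}\le2 .$$
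Semismoothness [2] says that $\Delta(u,t)\to0$ as $t\to0$ for each fixed $u$. This convergence is not uniform in $u$. We show that the number of exceptional scales is uniformly bounded.

We use two known facts.

- Semialgebraic sets and functions admit semialgebraic selections and $C^1$ cell decompositions. A semialgebraic function $f(\omega)$ that tends to zero as $\omega\downarrow0$ is $O(\omega^\theta)$ for some $\theta>0$ [20].
- If $P$ is semialgebraic and Lipschitz and $\phi$ is a $C^1$ curve, then for almost every $t$ we have $(P\circ\phi)'(t)=V\phi'(t)$ for all $V\in\partial P(\phi(t))$ [3, 7].

**Lemma 6.1** *There are $M\ge1$, $c_0\ge1$ and $\theta\in(0,1]$, depending only on $\Omega$, with the following property. For each $u$ there is a set $\mathcal C(u)$ of at most $M$ positive numbers such that*
$$\Delta(u,t)\le c_0\,\omega^\theta\quad\text{whenever } 0<\omega<1 \text{ and } [\omega t,t/\omega]\cap\mathcal C(u)=\emptyset .$$

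**Proof.** The function $\Delta$ is semialgebraic. Select a maximizer $(u',V)$ semialgebraically in $(u,t)$, and put
$$a:=(u'-u)/t,\qquad b:=(P(u')-P(u))/t .$$
Both vectors have norm at most one, and $\Delta=\|b-Va\|$.

Cell decomposition gives a semialgebraic family of sets $\mathcal C(u)$ of uniformly bounded cardinality with the following property. On each component $I$ of $(0,\infty)\setminus\mathcal C(u)$, the function $\Delta$ and all entries of $a$ and $b$ are $C^1$ and monotone in $t$.

Apply the chain rule to the curve $t\mapsto u+ta(t)$. For almost every $t\in I$ it gives $b+tb'=V(a+ta')$. Since $\|V\|\le1$,
$$\int_I\Delta(u,t)\,\frac{dt}{t}\le\int_I(\|a'\|+\|b'\|)\,dt\le4N .$$
Suppose that $[\omega t,t/\omega]\subseteq I$. By monotonicity, $\Delta(u,\cdot)\ge\Delta(u,t)$ on one of the intervals $[\omega t,t]$ and $[t,t/\omega]$. Hence
$$\Delta(u,t)\le4N/\ln(1/\omega).$$
Let $f(\omega)$ be the supremum of $\Delta(u,t)$ over all such pairs $(u,t)$. The function $f$ is semialgebraic and bounded, and it tends to zero as $\omega\downarrow0$. Therefore $f(\omega)\le c_0\omega^\theta$. $\square$

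We replace (S.2) and (S.3) by the following loop, which uses a known Lipschitz constant $\ell$. It is a regularized form of the bundle idea in [5]. We drop the index $k$.

*(S.2′)* Let $\mu:=\gamma^2/(4\ell\Lambda)$ and $d^0:=0$. For $j=0,1,\dots$ do the following.

1. Let $v^j:=w+d^j$. Choose $V_j\in\partial P(v^j-T(v^j))$ and put $H_j:=I-V_j(I-T'(v^j))$.
2. Solve one linear system to obtain the minimizer $d^{j+1}$ of
$$q_j(d):=\mu^2\|d\|^2+\sum_{i=0}^j\|\Phi(v^i)+H_i(d-d^i)\|^2 .$$
3. If $q_j(d^{j+1})>(\mu\Lambda r)^2$, leave the loop and take a safe iteration.
4. If $r(P(w+d^{j+1}))\le\gamma r$, leave the loop and take a fast iteration with $d^{j+1}$.

If the loop passes step 3, then $\|d^{j+1}\|\le\Lambda r$. So fast iterations satisfy (5). Safe steps are computed by Procedure 3.2 using only the trial points $P(w+ru^j)$. The relations (6) and (7) and Lemmas 4.2 (a), 5.1 and 5.3 remain valid, with the same proofs.

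**Theorem 6.2** *Given $\Omega$, $\kappa$, $\ell$ and $\{u^j\}$, there are constants $\Theta$ and $\bar C$ with the following property. Let $T$ be any mapping and $w^0\in\Omega$ any point with $r_0\le1$ such that (2) holds on $\Omega\cap B(w^0,10\Theta r_0)$ and $\ell$ is a Lipschitz constant on $B(w^0,10\Theta r_0)$. Then the modified algorithm converges to a zero of $\Phi$. For $0<\varepsilon\le1$, it reaches $r_k\le\varepsilon$ with at most*
$$\bar C\log\log(8/\varepsilon)$$
*linear systems and evaluations of $T$, $T'$, $P$ and elements of $\partial P$.*

**Proof.** Take $\Theta$ as in the proof of Theorem 5.5 (a). The constants $C_1,C_2,C_3$ below depend only on $\Omega$, $\ell$ and $\Theta$.

*Length of the loop.* Let $B_j:=\mu^2I+\sum_{i<j}H_i^TH_i$ and $q_{-1}(d):=\mu^2\|d\|^2$. Whenever round $j$ is entered,
$$\|\Phi(v^j)\|>\gamma r/(4\ell).$$
This is clear for $j=0$. For $j>0$ it follows from step 4 and $r(P(v^j))\le4\ell\,r(v^j)$.

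Since $d^j$ minimizes $q_{j-1}$, we have $q_{j-1}(d)\ge(d-d^j)^TB_j(d-d^j)$. Hence
$$\min q_j\ge\Phi(v^j)^T\big(I+H_jB_j^{-1}H_j^T\big)^{-1}\Phi(v^j).$$
If round $j$ passes step 3, then $I+H_jB_j^{-1}H_j^T$ must have an eigenvalue of at least $\gamma^{-2}$. Thus $\det B_{j+1}\ge\gamma^{-2}\det B_j$. As $\|H_i\|\le3\ell$, after $j$ such rounds
$$\gamma^{-2j}\le(1+9j\ell^2/\mu^2)^N\le(145\,j\,\ell^4\Lambda^2\gamma^{-4})^N .$$
Since $\gamma\le1/8$ and $\Lambda\le8\Theta$, the loop has at most $C_1$ rounds. The induction from Theorem 5.5 (a) now gives (H).

*Safe iterations.* Consider a regular safe iteration. Put $\bar u:=\bar w-T(\bar w)$, $\bar d:=\bar w-w$ and $t:=4\ell\Lambda r$. By (8), $\|v^i-\bar w\|\le2\Lambda r$, so $v^i-T(v^i)$ lies within $t$ of $\bar u$. Using $\bar w=P(\bar u)$ and the Lipschitz continuity of $T'$, we get
$$\|\Phi(v^i)+H_i(\bar d-d^i)\|\le\xi:=t\,\Delta(\bar u,t)+2\ell\Lambda^2r^2 .$$
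The loop was left in step 3, so
$$(\mu\Lambda r)^2<q_j(\bar d)\le C_1\xi^2+\tfrac9{16}(\mu\Lambda r)^2 .$$
It follows that $r\ge\gamma^2/C_2$ or $\Delta(\bar u,t)\ge\gamma^2/C_2$, for some $C_2\ge1$.

In the second case, apply Lemma 6.1 with $\omega:=(\gamma^2/(2c_0C_2))^{1/\theta}$. It shows that $[\omega t,t/\omega]$ contains a point of $\mathcal C(\bar u)$. Since $r\le1$, in both cases (11) holds with
$$\mathcal C=\mathcal C(\bar u)\cup\{1\},\qquad\beta=2/\theta,\qquad c=C_3 .$$
By Lemma 5.3, the number of iterations is $O(\log\log(8/\varepsilon))$. Each iteration has at most $C_1$ rounds and $J$ trial points. $\square$

## 7 Final Remarks

Strong regularity can be replaced by the error bound (2) in a feasible method with one linear system per iteration, for both scalar and semidefinite constraints. Theorem 5.4 also applies to other safeguards. Any method that reduces the residual by the factor 8 with a step proportional to the residual can be used in (S.4), and the combined method then converges quadratically.

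The results have several limitations. In the nonmonotone case the number $J$ can be exponential in $N$, and the neighbourhood in Theorem 5.5 can be correspondingly small. The constants in Theorem 6.2 are not explicit, and that theorem does not assert order two. Our proofs need a Lipschitzian error bound and do not cover Hölderian ones, so they do not apply to all semidefinite programs. We have not tested the method numerically.

We do not know whether the factor $m$ in front of $\log\log(1/\varepsilon)$ in Theorem 5.4 can be removed.
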